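# Efficient Inference with Wasserstein-Calibrated Digital Twins when Calibration Error Is Not Negligible

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial identifies conditional treatment effects, but the population of interest is often known only through summary statistics. Li, Ma, and Wang [2026] represent that population by mixing the trial with digital twins, which are reweighted through a Wasserstein calibration problem. Their central limit theorem assumes that estimating the weight has no first-order effect. We remove this assumption when the summaries are moments of continuous covariates or proportions of categorical covariates, with further covariates of any type. We show that the calibration weight is an isotonic regression along the directions of transport, and we derive the efficient influence function with the weight unknown. A cross-fitted estimator is then root-$n$ normal and efficient, with asymptotically exact confidence intervals, for almost every value of the summaries. It needs no margin condition, and it needs density estimates only at the $L^2$ rate $n^{-1/4}$, up to logarithms. The exceptional set cannot be removed, even for infinitely smooth densities. The efficiency bound can exceed the previously proposed variance by an arbitrarily large factor.

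## 1 Introduction

Randomized controlled trials (RCTs) rarely enroll a random sample of the population in which a treatment will be used. If the effect varies with baseline covariates, the average treatment effect (ATE) in that population must be obtained by averaging the trial's conditional effects over a different covariate distribution. Often only a few moments or proportions of that distribution are available.

Calibration weighting handles this situation by tilting the trial toward the summaries [Hainmueller, 2012, Chen et al., 2023, Sheng et al., 2026]. Its weights solve smooth finite-dimensional equations, so their estimation error is well understood. Li et al. [2026] add a second source of covariate profiles, namely digital twins (DTs) generated by a language model. Among mixtures of the RCT and reweighted DTs that match the summaries, they keep those closest to the RCT in Wasserstein-1 distance, and then select the least dispersed weight $\rho^*$. Their main result, Theorem 2, gives a normal limit for the resulting ATE under their Assumption 4,

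$$\mathbb E_{\mathrm{DT}}\big[\{\widehat\rho(X)-\rho^*(X)\}\Delta(X)\big]=o_p(n^{-1/2}),$$

where $\Delta$ is the conditional treatment effect. This asks for an unknown functional to be learned faster than the parametric rate. Without it, they obtain conservative intervals when $\Delta$ is a linear combination of the summary functions.

Existing limit theory for transport does not fill this gap. The causal transport weights of Dunipace [2021] and Burman et al. [2026] estimate a density ratio from individual target data, so the estimand does not depend on the transport problem. Kono [2026] treats functionals of a unique smooth quadratic transport map in low dimensions, and Klatt et al. [2020] treat finite linear programs. Here the estimand is a selection from an infinite-dimensional set of minimizers. It has kinks, and with continuous covariates it depends on a direction of transport that is itself estimated. Debiased inference for functionals with kinks usually restricts the probability mass near the kinks [Luedtke and van der Laan, 2016, Whitehouse et al., 2025]. We show that no such restriction is needed here, outside a null set of summaries.

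The paper contributes three results.

1. We solve the two-stage calibration problem. The selected weight is an isotonic regression plus a finite-dimensional tilt, so no Wasserstein distance has to be estimated.
2. We construct an efficient estimator of the same estimand, with exact asymptotic coverage, for almost every summary vector. The result dispenses with Assumption 4 of Li et al. [2026], with their tilt class and its entropy and tuning conditions, and with their condition on the auxiliary means. The main tool is a dimension-free bound on the curvature of isotonic regression, integrated over a Lagrange multiplier.
3. We prove that no estimator is root-$n$ consistent at every law and summary vector. We also show that the earlier variance is in general unattainable by regular estimators.

Several ingredients are classical. The duality between stochastic order and isotonic regression goes back to Barlow and Brunk [1972]. Convexity of the concave-majorant operator is used by Durot and Tocquet [2003] and Beare and Moon [2015]. Generic regularity of optimization problems is the theme of Spingarn and Rockafellar [1979], and the cross-fitting follows Chernozhukov et al. [2018].

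Section 2 defines the estimator and Section 3 states the results. Section 4 works out an example, and Section 5 describes what remains open. The appendices contain the proofs.

## 2 Method

We first restate the estimand, then describe the calibration weight, and finally build the estimator.

### 2.1 The calibrated target effect

The RCT supplies $n$ copies of $(X,Y^\dagger,T,Y)$, where $Y^\dagger$ holds the auxiliary outcome predictions. The DT sample supplies $N$ covariate vectors. We write $P_1$ and $P_0$ for the two laws and their expectations, and $\Delta(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

The covariate $X=(Z,U)$ takes values in a bounded Borel set $\mathcal Z\times\mathcal U$ with the Euclidean distance. The summaries $m=(m_a)$ are reported means of groups of functions $g=(g_a)$ of $Z$, and each group must be matched within a tolerance $\delta$. We consider two designs.

* **Moments.** $\mathcal Z\subset\mathbb R^k$ is a convex body with Lebesgue measure, and $\delta\ge0$. We have $g=(z,g'')$, where $g''$ is a possibly empty list of distinct monomials of degree at least two. No group mixes means with higher moments.
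* **Proportions.** $\mathcal Z$ is finite with counting measure, $(1,g)$ is linearly independent, and $\delta=0$.

Let $dx$ be the product of the measure on $\mathcal Z$ with any finite measure on $\mathcal U$. Let $p$ and $q$ be the RCT and DT covariate densities. We write $\|\cdot\|$ for the norm of $L^2(dx)$ and $\langle f,f'\rangle_q=\int ff'q$.

Fix the design proportion $\eta\in(0,1)$. A weight $\rho$ defines the target density $\eta p+(1-\eta)\rho q$. Put

$$\sigma=\rho q-p,\qquad b=\frac{m-P_1g}{1-\eta},\qquad \bar\delta=\frac{\delta}{1-\eta}.$$

The calibration problem of Li et al. [2026] is equivalent to

$$\min_\rho\ W_1(p,\rho q)\quad\text{subject to}\quad 0<\rho\le C,\quad \int\sigma=0,\quad \Big|\int g_a\sigma-b_a\Big|\le\bar\delta\ \text{ for all }a. \tag{1}$$

The weight $\rho^*$ minimizes $\int\rho^2q$ among the solutions, and the estimand is

$$\tau=\int\Delta p+(1-\eta)\int\Delta\sigma^*,\qquad \sigma^*=\rho^*q-p.$$

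Under their transportability and mixture conditions, $\tau$ is the target ATE. Our results concern $\tau$ whether or not those conditions hold.

### 2.2 The calibration weight as an isotonic regression

The discrepancy $b$ determines a potential $t$, a feature vector $G$, a target $\bar b$, and a penalty $\Omega$.

In the moment design, write $b=(b',b'')$ according to $g=(z,g'')$. Let $D$ be the product of the centered $\bar\delta$-balls for the groups of means. Write the shortest vector in $b'+D$ as $sv$, with $|v|=1$, and suppose $s>0$. Set

$$t(x)=v^\top z,\qquad G=(t,g''),\qquad \bar b=(s,b''),\qquad \Omega(\theta)=\bar\delta\sum_a|\theta_a|,$$

where the sum runs over the groups of higher moments.

In the proportion design, let $\lambda$ be a vertex that maximizes $\lambda^\top b$ over the compact polytope $\{\lambda:\lambda^\top g\text{ is 1-Lipschitz}\}$. Set $t=\lambda^\top g$, $G=g$, $\bar b=b$, and $\Omega=0$.

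In both designs, write $x\preceq x'$ when $t(x')-t(x)=|x'-x|$. Comparable points lie in a common *fiber*. A fiber is a line parallel to $v$ at fixed $u$ in the moment design, and a set $\mathcal Z\times\{u\}$ in the proportion design. Let $K\subset L^2$ be the closed cone of functions that are nondecreasing for $\preceq$, and let $\Pi$ be the projection onto $K$ in $\langle\cdot,\cdot\rangle_q$. Define

$$h_\theta=\frac pq-\theta^\top G,\qquad \rho_\theta=\theta^\top G+\Pi h_\theta,\qquad \sigma_\theta=\rho_\theta q-p=q(\Pi h_\theta-h_\theta), \tag{2}$$

and choose $\theta$ to minimize the convex function

$$Q(\theta)=\tfrac12\|h_\theta-\Pi h_\theta\|_q^2-\theta^\top\bar b+\Omega(\theta). \tag{3}$$

Theorem 1 shows that this construction gives $\rho^*$. We write $F(b)=\int\Delta\sigma_\theta$ for the value at the minimizer, viewed as a function of $b$ with $p,q,\Delta$ fixed.

### 2.3 Efficient inference with an estimated weight

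A *pool* is a level set of $\Pi h_\theta$ within a fiber. Let $B$ average over pools. That is, $B$ is conditional expectation under $q\,dx$ given the fiber and $\Pi h_\theta$. The *active set* $I$ consists of the coordinates of $\theta$ that are unpenalized or belong to a nonzero group. Define

$$J=\langle(1-B)G_I,G_I^\top\rangle_q+\nabla_I^2\Omega(\theta),\qquad \beta_f=J^{-1}\langle(1-B)G_I,f\rangle_q,\qquad \mathcal Tf=(1-B)(f-\beta_f^\top G_I).$$

For working outcome regressions $\mu_0,\mu_1$, which are functions of $(X,Y^\dagger)$, and treatment probability $e(X)$, let

$$\Gamma=\mu_1-\mu_0+\frac{T(Y-\mu_1)}{e}-\frac{(1-T)(Y-\mu_0)}{1-e}.$$

Put $\chi=\mathcal T\Delta$, $\gamma=\nabla F(b)$, and $w=1+(1-\eta)\sigma^*/p$. The uncentered influence functions of the two samples are

$$\psi_1=\Delta+w(\Gamma-\Delta)-(1-\eta)\chi-\gamma^\top g,\qquad \psi_0=(1-\eta)\rho^*\chi. \tag{4}$$

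Treating the weight as known would give $\Delta$ in place of $\chi$ and would omit $\gamma^\top g$. The latter term includes the effect of estimating the transport direction.

**Estimator.** Round each sample size $r\in\{n,N\}$ down by keeping its leading $\lceil\log_2\log_2r\rceil$ binary digits. This discards a vanishing fraction of the data and serves only a Borel–Cantelli argument. Split each retained sample into halves.

On the first halves, fit $\widehat p,\widehat q,\widehat\Delta,\widehat\mu_0,\widehat\mu_1$, and obtain $\widehat b$ by replacing $P_1g$ with its sample average. Compute all other hatted quantities from these inputs by the formulas above. With $\mathbb P_1$ and $\mathbb P_0$ denoting averages over the second halves, form

$$\mathbb P_1\big\{\widehat\Delta+\widehat w(\widehat\Gamma-\widehat\Delta)-(1-\eta)\widehat\chi\big\}+(1-\eta)\Big\{\mathbb P_0(\widehat\rho\,\widehat\chi)+\int(\widehat\Delta-\widehat\chi)\widehat\sigma\Big\}. \tag{5}$$

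Exchange the halves and average the two values to obtain $\widehat\tau$. If a quantity is undefined, return zero.

For the variance, estimate $\gamma$ by forward differences of $\widehat F$ at $\widehat b$ with step $\kappa_n$. Let $\widehat V$ be the sample variance of the cross-fitted $\widehat\psi_1$, plus $n/N$ times that of the cross-fitted $\widehat\psi_0$.

## 3 Theoretical investigations

We state the conditions, characterize the weight, and then give the limit theorem and its converse.

**Assumption 1 (Sampling and randomization).** *The two samples are independent and each is i.i.d., with $n/(n+N)\to\eta$. The outcome is $Y=Y(T)$, the potential outcomes have finite variance, and $T\perp\{Y(0),Y(1),Y^\dagger\}\mid X$. The treatment probability is known and bounded away from zero and one.*

Assumption 1 gives $\mathbb E[\Gamma\mid X]=\Delta$ for any working regressions. Hence the auxiliary predictions cannot introduce bias.

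**Assumption 2 (Covariates).** *For some $c>0$, both $p$ and $q$ take values in $[c,1/c]$, and $\Delta$ is bounded. In the moment design, $p,q,\Delta$ are Lipschitz in $z$, uniformly in $u$. In the proportion design, all disjoint nonempty $A_1,A_2\subset\mathcal Z$ satisfy*

$$\big|P_0[g\mid Z\in A_1,U]-P_0[g\mid Z\in A_2,U]\big|\ge c\quad\text{almost surely}. \tag{6}$$

Condition (6) is automatic when all category proportions are reported. If $\mathcal U$ is finite and $g$ separates the categories, as a collection of marginal tables does, it holds for almost every $q$.

**Assumption 3 (Existence of the weight).** *The weight $\rho^*$ exists, $0<\operatorname{ess\,inf}\rho^*\le\operatorname{ess\,sup}\rho^*<C$, and $\rho^*q\ne p$.*

Existence and the lower bound are part of Assumption 2 of Li et al. [2026]. We add that the cap is slack. The last condition excludes the case in which the trial already matches the summaries, where $\tau$ is the trial ATE.

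**Assumption 4 (Nuisance estimation).** *The estimators $\widehat p,\widehat q$ depend only on the training halves, not on $m$, and take values in $[c,1/c]$. With $\varepsilon=\|\widehat p-p\|+\|\widehat q-q\|$,*

$$\varepsilon=O_p\{n^{-1/4}(\log n)^{-2}\},\qquad \varepsilon\,\|\widehat\Delta-\Delta\|=o_p(n^{-1/2}).$$

*The step satisfies $\kappa_n\to0$ and $n^{-1/2}+\varepsilon+\|\widehat\Delta-\Delta\|=o_p(\kappa_n)$. Each $\widehat\mu_j$ converges in $L^2(P_1)$, in probability, to some function $\mu_j$.*

On a cube, the density rate is attainable when the Hölder order exceeds half the dimension. The limits $\mu_j$ may be misspecified. Nothing is assumed about the accuracy of $\widehat\rho$.

**Theorem 1 (Form of the calibration weight).** *Under Assumption 2, for Lebesgue almost every $m$ at which Assumption 3 holds, $Q$ is well defined and has a minimizer $\theta$, and $\rho^*=\rho_\theta$. Conversely, for any densities bounded above and away from zero, if a minimizer of $Q$ satisfies $0<\rho_\theta\le C$, then $\rho^*=\rho_\theta$.*

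Appendix A proves Theorem 1. In the moment design, the proof shows that positivity of $\rho^*$ forces all mass to move in one direction, however many higher moments are reported.

The projection $\Pi$ has a kink wherever pools merge. The next lemma bounds the total effect of these kinks.

**Lemma 1 (Integrated curvature of isotonic regression).** *In the moment design, fix $v$ and any measurable weight with values in $[c,1/c]$, and use that weight for all projections and norms. Let $\Phi_f(h)=\langle f,\Pi h\rangle$, let $B_h$ average over the pools of $\Pi h$, and put*

$$S(h;\nu)=\Phi_t(h+\nu)+\Phi_t(h-\nu)-2\Phi_t(h).$$

*(a) For $f\in K$, the function $\Phi_f$ is convex, and $B_hf$ is a subgradient at $h$.*

*(b) Let $h_r,\nu_r$ be Lipschitz curves in $L^2$, indexed by an interval of length $\ell$. If $\|\dot h_r+t\|$, $\|\nu_r\|$, and $\|\dot\nu_r\|$ are at most $\epsilon$ almost everywhere, then*

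$$\int S(h_r;\nu_r)\,dr\le(1+4\ell)\epsilon^2.$$

The bound, proved in Appendix B, does not depend on the dimension or on the number and lengths of the pools. Increasing the multiplier of $t$ in (2) moves $h_\theta$ in exactly the direction $-t$. This is why the bias of (5) is of second order after integration over the summaries.

**Theorem 2 (Asymptotic normality and efficiency).** *Suppose Assumptions 1, 2, and 4 hold. For Lebesgue almost every $m$ at which Assumption 3 holds, the functions in (4) are well defined and the following statements hold.*

*(a) The estimator is asymptotically linear,*

$$\widehat\tau-\tau=\frac1n\sum_{i=1}^n(\psi_{1,i}-P_1\psi_1)+\frac1N\sum_{j=1}^N(\psi_{0,j}-P_0\psi_0)+o_p(n^{-1/2}),$$

*and therefore*

$$\sqrt n(\widehat\tau-\tau)\xrightarrow{d}\mathcal N(0,V),\qquad V=\operatorname{Var}_{P_1}\psi_1+\frac{\eta}{1-\eta}\operatorname{Var}_{P_0}\psi_0.$$

*(b) $\widehat V\xrightarrow{p}V$. If $V>0$, the coverage of $\widehat\tau\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$ tends to $1-\alpha$.*

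*(c) Suppose $\mu_j=\mathbb E[Y\mid T=j,X,Y^\dagger]$ and, in the moment design, that no segment in the boundary of $\mathcal Z$ is parallel to $v$. Then $V$ is the efficiency bound for $\tau$ in the nonparametric model with known treatment probability and unknown calibration weight.*

Appendix C proves Theorem 2. The null set may depend on the laws and the density estimators. If $m$ is drawn independently of the data from a distribution with a density, it avoids this set with probability one.

The boundary condition in (c) always holds when $k=1$ or $\mathcal Z$ is strictly convex. For any convex body, the directions of boundary segments form a null set [Ewald et al., 1970]. The condition therefore holds for almost every $m$ when $\delta=0$ or the means form a single group.

**Theorem 3 (The exceptional set is necessary).** *There are a summary value $m$ and a family of laws in the moment design that satisfy Assumptions 1–3 and have the following properties. The functions $q$ and $\Delta$ are known, and the densities $p$ are infinitely differentiable in the continuous covariates, with derivative bounds common to the family. For every sequence of estimators $\widetilde\tau_n$, some law in the family satisfies*

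$$\limsup_{n\to\infty}\ \Pr\big(\sqrt n\,|\widetilde\tau_n-\tau|>A\big)\ge\tfrac12\qquad\text{for every }A<\infty.$$

Appendix D proves Theorem 3. The rates in Assumption 4 are attainable throughout this family. Thus "almost every" in Theorem 2 cannot become "every" through a better estimator or more smoothness.

## 4 An analytical example

We show that the change of variance in Theorem 2 is unavoidable. Take $\mathcal Z=[-1,1]$, no further covariates, $g(z)=z$, $\delta=0$, and $C=2$. Let $c_\ell$ clip its argument to $[-\ell,\ell]$, where $\ell<1/4$. Set

$$q=\tfrac12,\qquad p=\tfrac12\{1-c_\ell(z)\},\qquad Y(0)=0,\qquad Y(1)=c_{3\ell}(Z).$$

For $\theta=-r$ with $r\in(1/3,2/3)$, the isotonic regression of $h_\theta=1-c_\ell(z)+rz$ equals one on $[-\ell/r,\ell/r]$ and equals $h_\theta$ elsewhere. Hence $\rho_\theta=1-c_\ell(rz)$. The corresponding $b=\int z\sigma_\theta$ is positive and strictly decreasing in $r$. By Theorem 1, this construction gives $\rho^*$ on an open interval of summaries.

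On the pool, $\Delta(z)=z$. It follows that $F(b)=b$, $\gamma=1$, and $\chi=0$. For almost every summary in the interval, the efficiency bound is

$$V=\operatorname{Var}_{P_1}\{Z-c_{3\ell}(Z)\},$$

which tends to $1/3$ as $\ell\to0$.

The influence function in Theorem 2 of Li et al. [2026] is uniformly $O(\ell)$ in this example, so their variance is $O(\ell^2)$. By the convolution theorem [van der Vaart, 1998, Chapter 25], no regular estimator has that limiting variance when $\ell$ is small. An interval of the corresponding width, centered at any regular estimator, has limiting coverage $O(\ell)$.

## 5 Discussion

Estimating a Wasserstein calibration weight changes the influence function of the target effect, and the change can dominate the variance. The isotonic representation identifies this change. The curvature bound then gives efficient inference at essentially the usual nuisance rates, without a margin condition.

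These gains require structure that the high-level theorem of Li et al. [2026] does not specify. We assume common support, a slack cap, a known treatment probability, and estimable covariate densities. We treat moments and proportions separately, and matching both at once remains open. The guarantee is pointwise in the law, and approximations may be poor near exceptional summaries. We also take the integrals and projections in (5) as computed exactly, and we have not studied finite-sample performance.

# Technical appendices

## A Proof of Theorem 1

**Preliminaries.** We use the following standard facts about cone projections and isotonic regression [Robertson et al., 1988].

* $\Pi h$ is the unique element of $K$ such that $\langle\Pi h-h,\varphi\rangle_q\ge0$ for all $\varphi\in K$, with equality at $\varphi=\Pi h$.
* $\Pi$ acts fiber by fiber and is nonexpansive in $\|\cdot\|_q$ and in the supremum norm.
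* The convex functions $\frac12\|\Pi h\|_q^2$ and $\frac12\|h-\Pi h\|_q^2$ have gradients $\Pi h$ and $h-\Pi h$.
* $\Pi h=B_hh$, where $B_h$ averages over the pools of $\Pi h$.

The first fact gives a change-of-weight identity. For another weight $\widehat q$,

$$\Pi_qh=\Pi_{\widehat q}\big\{\Pi_qh-(q/\widehat q)(\Pi_qh-h)\big\}. \tag{7}$$

We index the order by $\omega\in\Sigma$. In the proportion design, $\Sigma$ is the finite set of vertices, and $\omega=\lambda$ is the unique maximizer and is locally constant for almost every $b$.

In the moment design, $\Sigma$ is the compact $C^1$ hypersurface of points at distance one from $D$, with its surface measure, and $\omega=b'-(s-1)v$. Because $sv=b'-\operatorname{proj}_Db'$, the direction $v$ is a Lipschitz function of $\omega$. The map $b'\mapsto(\omega,s)$ is a locally bi-Lipschitz bijection from the complement of $D$ onto $\Sigma\times(0,\infty)$.

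In both designs, a null set of $(\omega,\bar b)$ therefore corresponds to a null set of $m$. Put $M(\omega,\theta)=\int G\sigma_\theta$. The first-order condition for (3) is

$$\bar b\in M(\omega,\theta)+\partial\Omega(\theta). \tag{8}$$

**Lemma 2 (Continuity).** *Under Assumption 2, $M$ and $\int\Delta\sigma_\theta$ are locally Lipschitz in $(\omega,\theta)$. If $\omega_n\to\omega$ and $q_n\to q$ in $L^2$, with values in $[c,1/c]$, then $\Pi_{\omega_n,q_n}\varphi\to\Pi_{\omega,q}\varphi$ in $L^2$ for every $\varphi\in L^2$.*

*Proof.* Nonexpansiveness handles $\theta$. Identity (7) shows that changing the weight changes the projection of a bounded $\varphi$ by $O(\|\varphi\|_\infty\|q_n-q\|)$. It remains to change $v$ to $v'$ in the moment design with $k\ge2$.

Choose a rotation $\mathcal O$ with $\mathcal Ov=v'$ and $\|\mathcal O-1\|\le|v-v'|$. Extend densities by zero. Composition with $\mathcal O$ turns the problem for $v'$ into a problem for $v$, with weight $q'=q\circ\mathcal O$ and a rotated input $h'$. For inputs that are bounded and Lipschitz in $z$, the zero extensions have bounded variation in $z$, uniformly in $u$. Hence

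$$\|q-q'\|_{L^1}+\|qh-q'h'\|_{L^1}\lesssim|v-v'|.$$

We use the truncation argument for $L^1$ contraction [Brezis and Strauss, 1973]. Let $f,f'$ be the two projections, extended to bounded nondecreasing functions on whole lines. Put $\sigma=q(f-h)$ and $\sigma'=q'(f'-h')$, and let $c_\epsilon$ clip to $[-\epsilon,\epsilon]$. The function

$$f-c_\epsilon(f-f')=\operatorname{median}(f-\epsilon,f',f+\epsilon)$$

is nondecreasing, and so is $f'+c_\epsilon(f-f')$. Testing the two projections with these functions gives $\int(\sigma-\sigma')c_\epsilon(f-f')\le0$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\int(\sigma-\sigma')\operatorname{sign}(f-f')\le0$.

Now $\sigma-\sigma'=q(f-f')+r$, where $r=(q-q')f'-(qh-q'h')$. Thus $\int q|f-f'|\le\|r\|_{L^1}$, and

$$\|\sigma-\sigma'\|_{L^1}\le2\|r\|_{L^1}\lesssim|v-v'|.$$

Integrating against $G$ or $\Delta$, extended as Lipschitz functions of $z$, proves the first claim. Continuity of rotations in $L^1$ and boundedness prove the second claim for Lipschitz $\varphi$. Such functions are dense in $L^2$ and the projections are uniformly Lipschitz, so the claim holds for all $\varphi$. ∎

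**Step 1: the optimal distance.** Let $W^*>0$ be the value of (1). The 1-Lipschitz functions that vanish at a fixed point form a compact convex set. Kantorovich–Rubinstein duality and the minimax theorem give such a function $f$ with $\int f\sigma\ge W^*$ for every feasible weight. Equality holds at $\rho^*$.

The bounds on $\rho^*$ are slack. We may therefore perturb it by small multiples, of either sign, of any bounded function that is $q$-orthogonal to $(1,g)$. It follows that $f=\text{constant}+\lambda^\top g$ almost everywhere for some $\lambda$.

In the proportion design, this gives $W^*=\lambda^\top b$ with $\lambda^\top g$ 1-Lipschitz. Every other 1-Lipschitz $\lambda'^\top g$ has $\lambda'^\top b\le W^*$. Hence $W^*$ is the maximum used in Section 2.2.

In the moment design, an optimal coupling satisfies $f(X')-f(X)=|X'-X|$, and $X'\ne X$ with positive probability. On that event the polynomial $\lambda^\top g$, which is 1-Lipschitz on $\mathcal Z$, has slope one along $[Z,Z']$. Thus the polynomial $|\nabla(\lambda^\top g)|^2-1$ vanishes on a set of positive measure, and hence everywhere. Its highest-degree terms show that $\lambda^\top g=v^\top z$ for a unit vector $v$.

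Let $d=\int z\sigma^*$. Since $(1,g)$ is linearly independent, bounded perturbations can move $d$ in any direction while fixing the total mass and the other moments. Thus $d$ minimizes $v^\top d$ over the convex set $b'+D$, locally and hence globally. Also $|d|\le W^*=v^\top d$, so $d=W^*v$. Consequently $d$ is the shortest vector in $b'+D$, and $s=W^*>0$.

**Step 2: the solution set.** Let $W_0$ equal $s$ in the moment design and $\max\lambda^\top b$ in the proportion design. Every feasible weight has distance at least $W_0$. We claim that the feasible weights at distance $W_0$ are exactly those with $0<\rho\le C$ and

$$\int\varphi\sigma\ge0\ \text{ for all }\varphi\in K,\qquad \bar b-\int G\sigma\in\partial\Omega(0). \tag{9}$$

Suppose (9) holds. Constants belong to $K$, so the mass is correct. In the moment design, linear functions orthogonal to $v$ belong to $K\cap(-K)$, so $\int z\sigma=sv$. The weight is therefore feasible. For any 1-Lipschitz $f$ we have $t-f\in K$, so $\int f\sigma\le\int t\sigma=W_0$.

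Conversely, a feasible weight at distance $W_0$ has $\int t\sigma=W_0$. In the moment design this holds because its mean shift has length at most $s$, and so equals $sv$. An optimal coupling must then satisfy $X\preceq X'$, which gives (9).

**Step 3: the selection.** Suppose $\theta$ minimizes $Q$. By (8) and the characterization of $\Pi$, the weight $\rho_\theta$ satisfies (9). For any other $\rho\in L^2$ satisfying (9),

$$\langle\rho_\theta,\rho-\rho_\theta\rangle_q=\int(\Pi h_\theta)\sigma+\theta^\top\Big(\int G\sigma-\bar b\Big)+\Omega(\theta)\ge0.$$

Hence $\rho_\theta$ is the unique minimum-norm element of the convex set (9). With Step 2, this proves the converse statement of the theorem.

Under Assumption 3, $\rho^*$ satisfies (9) by Steps 1 and 2. Since $\rho_\theta$ is bounded, a small move from $\rho^*$ toward $\rho_\theta$ respects the bounds. Strict convexity then forces $\rho^*=\rho_\theta$.

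It remains to show that a minimizer exists. By (9),

$$Q(\theta)\ge-\int h_\theta\sigma^*-\frac12\int\frac{(\sigma^*)^2}{q}-\theta^\top\bar b+\Omega(\theta)\ge-\int\frac{p\sigma^*}{q}-\frac12\int\frac{(\sigma^*)^2}{q}.$$

For fixed $\omega$, the set of $\bar b$ with $\inf Q>-\infty$ is the domain of a convex conjugate. The infimum is attained in the interior of this convex set, and its boundary is null. By Lemma 2, the set of $(\omega,\bar b)$ where the infimum is finite but not attained is Borel. Fubini's theorem shows that it is null. ∎

## B Proof of Lemma 1

(a) On each line, $B_{h'}$ replaces a function by its weighted average on each maximal interval where $\Pi h'$ is constant, and leaves it unchanged elsewhere. It therefore maps $K$ into $K$. For $f\in K$ and any $h,h'$,

$$\langle B_{h'}f,h\rangle\le\langle B_{h'}f,\Pi h\rangle\le\langle f,\Pi h\rangle.$$

The first inequality is the characterization of $\Pi$. The second holds because two nondecreasing functions have nonnegative covariance on every interval. When $h'=h$, the two ends agree, since $B_hh=\Pi h$. Thus $\Phi_f(h)=\max_{h'}\langle B_{h'}f,h\rangle$, with the maximum attained at $h'=h$. This proves (a).

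(b) Define

$$H(r)=\tfrac12\|\Pi(h_r+\nu_r)\|^2+\tfrac12\|\Pi(h_r-\nu_r)\|^2-\|\Pi h_r\|^2.$$

This is a second difference of a convex function with 1-Lipschitz gradient, so $0\le H\le\epsilon^2$. The function $H$ is Lipschitz, and almost everywhere

$$\begin{aligned}H'(r)={}&-S(h_r;\nu_r)+\langle\Pi(h_r+\nu_r)+\Pi(h_r-\nu_r)-2\Pi h_r,\ \dot h_r+t\rangle\\&+\langle\Pi(h_r+\nu_r)-\Pi(h_r-\nu_r),\ \dot\nu_r\rangle.\end{aligned}$$

By nonexpansiveness, each of the last two terms is at most $2\epsilon^2$. Integration gives the result. ∎

## C Proof of Theorem 2

**Step 1: an exact expansion.** Fix $\omega$. We compare the objects in (2) at $(p,q,\theta^\circ)$ and at $(\widehat p,\widehat q,\widehat\theta)$, marking them with a circle and a hat. Put $\zeta=\widehat\theta-\theta^\circ$ and

$$\bar h=\frac{p+\rho^\circ(\widehat q-q)}{\widehat q}-\theta^{\circ\top}G,\qquad \nu=\frac{\widehat p-p-\rho^\circ(\widehat q-q)}{\widehat q}.$$

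Then $\widehat h-\bar h=\nu-\zeta^\top G$. By (7), $\widehat\Pi\bar h=\Pi h^\circ$ and $\sigma^\circ=\widehat q(\widehat\Pi\bar h-\bar h)$. For any $f$, it follows that

$$\int f(\sigma^\circ-\widehat\sigma)=\langle(1-\widehat B)f,\ \nu-\zeta^\top G\rangle_{\widehat q}+R_f, \tag{10}$$

where

$$R_f=\langle f,\widehat\Pi\bar h-\widehat\Pi\widehat h\rangle_{\widehat q}-\langle\widehat Bf,\bar h-\widehat h\rangle_{\widehat q}.$$

Let $R$ be the sum of $|R_f|$ over $f=\Delta$ and the components of $G$.

**Step 2: control of the remainder.** For a possible active set $I$, let $\mathbb R^I$ be the subspace on which the other coordinates of $\theta$ vanish.

**Lemma 3.** *(a) For every $I$, almost every $(\omega,\theta)\in\Sigma\times\mathbb R^I$ has the following property. Along any sequence of inputs $(\omega_n,\theta^\circ,\widehat\theta,\widehat p,\widehat q)$ converging to $(\omega,\theta,\theta,p,q)$, with the densities in $[c,1/c]$ and converging in $L^2$,*

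$$\widehat B\Delta\to B\Delta\ \text{ and }\ \widehat BG\to BG\ \text{ in }L^2,\qquad R=o(\varepsilon+|\zeta|).$$

*(b) For every $A$ and $(\widehat p,\widehat q)$, there is a measurable $\Lambda_A\ge0$ such that $R\le\Lambda_A(\omega,\theta^\circ)$ whenever $|\theta^\circ|\le A$ and $|\zeta|_1\le A\varepsilon$. For every $\omega$ and $I$,*

$$\int_{\theta\in\mathbb R^I,\ |\theta|\le A}\Lambda_A(\omega,\theta)\,d\theta\le C_A\varepsilon^2,$$

*where $C_A$ does not depend on $(\omega,\widehat p,\widehat q)$.*

*Proof for moments.* Choose $L$ larger than the Lipschitz constants in $z$ of $\Delta$ and the components of $G$. For each such $f$, both $Lt+f$ and $Lt-f$ belong to $K$. The remainder is linear in $f$ and is nonnegative on $K$ by Lemma 1(a). Hence $|R_f|\le LR_t$.

For (a), apply Lemma 1(b) along the coefficient of $t$, which is always active, with the constant curve $\nu_r=\epsilon\varphi$. The integral of $S(h_\theta;\epsilon\varphi)/\epsilon$ is $O(\epsilon)$. By convexity, the two one-sided derivatives of $\Phi_t$ in direction $\varphi$ agree for almost every value of that coefficient. Taking $\varphi$ in a countable dense set shows that $\Phi_t$ is Gateaux differentiable at $h_\theta$ for almost every $(\omega,\theta)\in\Sigma\times\mathbb R^I$. Lemma 2 supplies the measurability needed for Fubini's theorem.

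Fix such a point. The convex functions $\Phi_{Lt\pm f}$ sum to $2L\Phi_t$, so they are also Gateaux differentiable there. Let $f_n$ be $t_n$ or $Lt_n+f$, with limit $f_\infty$. Let $k_n$ be the $\widehat q$-weighted pool average of $f_n$ at either $\widehat h$ or $\bar h$.

Both inputs converge to $h_\theta$. By Lemma 2, the subgradient inequalities for $k_n$ pass to any weak limit. The limiting subgradient is unique, so $k_n\to Bf_\infty$ weakly. Moreover,

$$\|k_n\|_{\widehat q}^2=\langle k_n,f_n\rangle_{\widehat q}\to\langle Bf_\infty,f_\infty\rangle_q=\|Bf_\infty\|_q^2,$$

so the convergence is strong. This proves the first claim of (a). With $\bar B$ the pool average at $\bar h$, the second follows from

$$0\le R_t\le\langle\bar Bt-\widehat Bt,\ \bar h-\widehat h\rangle_{\widehat q}=o(\|\bar h-\widehat h\|).$$

For (b), use the weight $\widehat q$ in $\Phi_t$ and $S$, and put $\phi(r)=\Phi_t\{\bar h+r(\widehat h-\bar h)\}$. Convexity gives

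$$R_t\le\phi(0)-2\phi(1)+\phi(2)\le\phi(-2)-2\phi(0)+\phi(2)=S(\bar h;2\nu-2\zeta^\top G).$$

The function $S(\bar h;\cdot)$ is convex, even, and nonnegative. If $|\zeta|_1\le A\varepsilon$, then

$$R_t\le S(\bar h;4\nu)+\sum_iS(\bar h;4A\varepsilon G_i).$$

Let $\Lambda_A$ be a sufficiently large fixed multiple of the right side, which does not involve $\widehat\theta$. On bounded sets of multipliers, $\rho^\circ$ is bounded and Lipschitz in $\theta^\circ$ in the supremum norm. As the coefficient of $t$ varies, we therefore have $\|\dot{\bar h}+t\|+\|\nu\|+\|\dot\nu\|\lesssim\varepsilon$. Apply Lemma 1(b) to each term, and then integrate over the remaining coordinates.

*Proof for proportions.* Let $d_\theta(u)$ be the smallest absolute difference between the $q$-averages of $h_\theta(\cdot,u)$ over two disjoint nonempty subsets of $\mathcal Z$. By (6), uniformly in $u$,

$$\operatorname{Leb}\{\theta:|\theta|\le A,\ d_\theta(u)\le r\}\le C_Ar. \tag{11}$$

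On a single fiber, the partition into pools is locally constant in the weight and the input wherever all these differences are nonzero. Indeed, continuity of the projection prevents distinct pools from merging. If a pool split along a convergent sequence, two of its parts would have equal averages in the limit.

Put $\ell(u)=\max_z(|\widehat p-p|+|\widehat q-q|)+|\zeta|_1$. On fiber $u$, the pairs $(\widehat q,\bar h)$ and $(\widehat q,\widehat h)$ lie within $O(\ell(u))$ of $(q,h^\circ)$. For a large constant $C'_A$, all three thus have the same pools when $d_{\theta^\circ}(u)>C'_A\ell(u)$. Such a fiber contributes zero to $R$. By nonexpansiveness on the other fibers,

$$R\lesssim\int\max_z|\widehat h-\bar h|\ \mathbf 1\{d_{\theta^\circ}(u)\le C'_A\ell(u)\}\,du.$$

By (11), almost every $\theta$ has $d_\theta(u)>0$ for almost every $u$. Along the sequences in (a), the measure of the fibers whose pools differ from the limiting pools then tends to zero, as does the integral of the indicator above. The Cauchy–Schwarz inequality gives (a).

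For (b), replace $|\zeta|_1$ by $A\varepsilon$ in $\ell$. Let $\Lambda_A$ be a constant multiple of $\int\ell\,\mathbf 1\{d_\theta\le C'_A\ell\}\,du$. By (11), its integral over $\theta$ is $O(\int\ell^2)=O(\varepsilon^2)$. ∎

**Step 3: almost every summary is regular.** Call $b$ *regular* if $Q$ has a minimizer $\theta$, with active set $I$, such that:

1. the property in Lemma 3(a) holds at $(\omega,\theta)$;
2. $M$ and $\int\Delta\sigma_\theta$ are differentiable there as functions of $(\omega,\theta_I)$;
3. $|M_a-\bar b_a|<\bar\delta$ for every inactive group;
4. $J$ is nonsingular;
5. $b\mapsto(\omega,\bar b)$ is differentiable at $b$, with $\omega$ locally constant when $\Sigma$ is finite.

Condition 5 holds almost everywhere. By (8), every $(\omega,\bar b)$ that admits a minimizer lies in the image of one of the finitely many maps

$$\Psi_I(\omega,\theta_I,\xi)=\big(\omega,\ M(\omega,\theta)+(\nabla_I\Omega(\theta),\xi)\big).$$

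Here the active penalized groups are nonzero, and $|\xi_a|\le\bar\delta$ for the inactive groups. By Lemma 2, $\Psi_I$ is locally Lipschitz between spaces of equal dimension.

Conditions 1–3 fail only on a null subset of its domain, by Lemma 3 and Rademacher's theorem. Where they hold, (10) gives $\partial M_I/\partial\theta_I=\langle(1-B)G_I,G_I^\top\rangle_q$, so the Jacobian determinant of $\Psi_I$ is $\det J$. By the area formula [Evans and Gariepy, 1992, Section 3.3], $\Psi_I$ maps both null sets and the zero set of its Jacobian to null sets. Thus almost every $b$ that admits a minimizer is regular.

**Step 4: expansion at a regular summary.** The minimizer $\theta$ is unique. Nearby minimizers have the same active set by condition 3, condition 4 makes $\theta$ an isolated solution of (8), and the set of minimizers is convex.

Let $b_n\to b$ and $(\widehat p,\widehat q)\to(p,q)$. At $b_n$, consider the criterion (3) for the true densities and for the fitted densities. Both are finite and convex, and both converge pointwise to $Q$ by Lemma 2. For large $n$ they therefore have minimizers $\theta^\circ$ and $\widehat\theta$, and all their minimizers converge to $\theta$. By condition 3, their active set is $I$.

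Subtracting the two first-order conditions and using (10) gives

$$\widehat J\zeta=\langle(1-\widehat B)G_I,\nu\rangle_{\widehat q}+R_{G_I}+O(|\zeta|^2). \tag{12}$$

Lemma 3(a) gives $\widehat J\to J$ and $R=o(\varepsilon+|\zeta|)$. Hence

$$|\zeta|+\|\widehat\rho-\rho^\circ\|+\|\widehat\sigma-\sigma^\circ\|\lesssim\varepsilon. \tag{13}$$

The operators $\widehat{\mathcal T}$ are uniformly bounded on $L^2$ and on $L^\infty$, and $\widehat{\mathcal T}\Delta\to\chi$ in $L^2$. The weights $\widehat\rho$ are uniformly bounded and converge to $\rho_\theta$ in $L^2$.

Take $f=\Delta$ in (10) and substitute (12). Replacing $\rho^\circ$ by $\widehat\rho$ costs $O(\varepsilon^2)$, so

$$F(b_n)=\int\Delta\widehat\sigma+\int(\widehat{\mathcal T}\Delta)\{\widehat p-p-\widehat\rho(\widehat q-q)\}+O(R+\varepsilon^2). \tag{14}$$

Finally, $F$ is differentiable at $b$. Expand the active part of (8) at $(\omega,\theta)$, using condition 2. Since $\theta^\circ\to\theta$ and $J$ is invertible, $\theta^\circ$ is differentiable at this point as a function of $(\omega,\bar b)$. Conditions 2 and 5 then give $\gamma=\nabla F(b)$.

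These statements hold along every deterministic convergent sequence, with constants that depend only on the limit. They therefore hold with probability tending to one when the inputs converge in probability.

**Step 5: the remainder is negligible almost everywhere.** Now use $b_n=\widehat b$, and take $\theta^\circ(b)$ to be the minimum-norm minimizer of (3) for the true densities. Fix an integer $A$. Define $H_A(b)=\Lambda_A(\omega(b),\theta^\circ(b))$ if all of the following hold:

* a minimizer exists and $|\theta^\circ|\le A$;
* every active penalized group has norm at least $1/A$;
* in the moment design, $1/A\le s\le A$.

Otherwise put $H_A(b)=0$. On the corresponding compact domains the maps $\Psi_I$ have bounded Jacobians. The area formula and Lemma 3(b) give, for every training sample,

$$\int H_A(b)\,db\le C''_A\varepsilon^2.$$

The shift $\widehat b-b$ and the function $H_A$ do not depend on $m$. The same bound therefore holds for $\int H_A(\widehat b)\,db$.

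Let $\alpha_n=n^{-1/4}(\log n)^{-2}$, with $n$ now the rounded sample size. Because $N\asymp n$, only $O(j^2)$ pairs of rounded sizes have $2^j\le n<2^{j+1}$. Summing over these pairs gives

$$\int\sum_{(n,N)}\sqrt n\ \mathbb E\big[H_A(\widehat b)\mathbf 1\{\varepsilon\le A\alpha_n\}\big]\,db\lesssim\sum_jj^2j^{-4}<\infty.$$

For almost every $b$, the summands thus tend to zero for every integer $A$.

Fix such a regular $b$. By Step 4, Lemma 3(b), and Assumption 4, the event $\{R\le H_A(\widehat b),\ \varepsilon\le A\alpha_n\}$ has lower limiting probability tending to one as $A\to\infty$. Markov's inequality now gives

$$R=o_p(n^{-1/2}). \tag{15}$$

**Step 6: parts (a) and (b).** We also discard the null set of Theorem 1, so that $\tau=\int\Delta p+(1-\eta)F(b)$. Given the training halves, the mean of (5) is

$$\int\Delta p+(1-\eta)\Big[\int\Delta\widehat\sigma+\int\widehat\chi\{\widehat p-p-\widehat\rho(\widehat q-q)\}+\int(\Delta-\widehat\Delta)\widehat\sigma\,\frac{p-\widehat p}{\widehat p}\Big].$$

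The last integral is $O_p(\varepsilon\|\widehat\Delta-\Delta\|)$. So is the cost of replacing $\widehat\chi=\widehat{\mathcal T}\widehat\Delta$ by $\widehat{\mathcal T}\Delta$. By (14) and (15), the conditional mean equals

$$\int\Delta p+(1-\eta)F(\widehat b)+o_p(n^{-1/2})=\tau+(1-\eta)\gamma^\top(\widehat b-b)+o_p(n^{-1/2}).$$

By Step 4, the functions averaged in (5) converge in $L^2$, in probability, to $\psi_1+\gamma^\top g$ and $\psi_0$. The conditional Chebyshev inequality lets us replace them by these limits in the centered averages, at cost $o_p(n^{-1/2})$.

Averaging $(1-\eta)\gamma^\top(\widehat b-b)$ over the two splits gives the centered sample mean of $-\gamma^\top g$. Restoring the vanishing fraction of discarded observations changes these means by $o_p(n^{-1/2})$. This proves the expansion in (a), and the central limit theorem gives the limit.

At the points used for the forward differences, (13) gives $|\widehat F-F|=O_p(\varepsilon+\|\widehat\Delta-\Delta\|)=o_p(\kappa_n)$. Since $F$ is differentiable at $b$ and $\widehat b-b=o_p(\kappa_n)$, we obtain $\widehat\gamma\xrightarrow{p}\gamma$. Both estimated influence functions therefore converge in $L^2$, which proves (b).

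**Step 7: part (c).** Take bounded, appropriately centered scores $s_1,s_2,s_0$. Multiply the law of $(X,Y^\dagger)$ by $1+\epsilon s_1$, the conditional law of $Y$ given $(X,Y^\dagger,T)$ by $1+\epsilon s_2$, and $q$ by $1+\epsilon s_0$. Apply Step 4 with the perturbed densities as the hatted densities, decreasing $c$ if necessary, and with

$$b_\epsilon=b-\epsilon P_1(gs_1)/(1-\eta).$$

We first check that $\widehat\rho$ is the calibration weight of the perturbed law. Nonexpansiveness in the supremum norm gives $\|\widehat\rho-\rho^\circ\|_\infty=O(\epsilon)$. If the order is locally constant, it also gives $\|\rho^\circ-\rho^*\|_\infty\to0$.

For a varying direction, use the max–min formula. The isotonic regression at a point is the maximum over left endpoints of the minimum over right endpoints of the weighted interval averages on its chord. The boundary condition makes the chord endpoints converge uniformly over $z\in\mathcal Z$ as the direction tends to $v$. Indeed, closedness gives upper semicontinuity of the chords. Lower semicontinuity holds because a nondegenerate chord parallel to $v$ has its relative interior inside the interior of $\mathcal Z$. The inputs and weights are uniformly Lipschitz in $z$, so again $\|\rho^\circ-\rho^*\|_\infty\to0$.

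Thus $0<\widehat\rho<C$ for small $\epsilon$, and the converse in Theorem 1 applies.

Lemma 3(a) gives $R=o(\epsilon)$. By (14), the derivative of $(1-\eta)\int\Delta\widehat\sigma$ at zero is

$$-P_1(\gamma^\top g\,s_1)-(1-\eta)P_1(\chi s_1)+(1-\eta)P_0(\rho^*\chi s_0).$$

The perturbation of $p$ in $\int\Delta p$ contributes $P_1(\Delta s_1)$. The perturbed conditional effect is $\mathbb E_\epsilon[\Gamma\mid X]$, so its change contributes $P_1\{w(\Gamma-\Delta)(s_1+s_2)\}$. In total,

$$\frac{d\tau_\epsilon}{d\epsilon}\Big|_{\epsilon=0}=P_1\{\psi_1(s_1+s_2)\}+P_0(\psi_0s_0).$$

With the true regressions, $\psi_1$ is a function of $(X,Y^\dagger)$ plus a term with mean zero given $(X,Y^\dagger,T)$. The centered pair $(\psi_1,\psi_0)$ therefore lies in the closed span of the scores and is the canonical gradient. Any auxiliary predictions recorded for the DTs add only scores that are orthogonal to $\psi_0$ and leave $\tau$ unchanged. This proves (c). ∎

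## D Proof of Theorem 3

We combine, across scales, the random-sign mixtures used in nonparametric testing [Ingster and Suslina, 2003]. Let $\mathcal Z=[-1,1]$ and $\mathcal U=[0,1]\times\{0,1\}$, with Lebesgue times counting measure. Take $g(z)=z$, $\delta=0$, $C=2$, $q=1/4$, $e=1/2$, $Y^\dagger=0$, $Y(0)=0$, and $Y(1)=ZU_2$.

**The family.** Choose a nonzero smooth $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Put $c_\varphi=\frac12\int|\varphi|$. For $j\ge1$, set

$$n_j=2^{2j^2+8},\qquad a_j=4^j/\sqrt{n_j},\qquad L_j=2^{7j}.$$

Divide $[2^{-j},2^{1-j}]$ into $L_j$ equal intervals, and let $\varphi_{ji}$ be $\varphi$ with its argument rescaled to the $i$th interval. For bits $\beta_j\in\{0,1\}$ and signs $\xi_{ji}\in\{-1,1\}$, define

$$\lambda(u)=\sum_ja_j\mathbf 1\{u_2=\beta_j\}\sum_{i=1}^{L_j}\xi_{ji}\varphi_{ji}(u_1),\qquad p=\frac{1+\lambda(u)z}{4}.$$

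We have $|\lambda|\le1/8$. Since $a_j2^{8jr}\to0$ for every $r$, the densities are infinitely differentiable with common derivative bounds. Also $P_1Z=P_1\Delta=0$.

**The estimand.** Take $v=1$ and $\theta=0$. The isotonic regression of $1+\lambda z$ is $1+\lambda_+z$, so $\sigma_0=\lambda_-z/4$ and

$$\int z\sigma_0=\frac{c_\varphi}{6}\sum_j2^{-j}a_j=:s>0.$$

This value does not depend on the bits or the signs. Set $m=(1-\eta)s$. Then $\theta=0$ satisfies (8) for every member of the family, and Theorem 1 gives $\rho^*=1+\lambda_+z$. Assumptions 1–3 hold, and

$$\tau=\sum_j\beta_jd_j,\qquad d_j=\frac{(1-\eta)c_\varphi}{6}\,2^{-j}a_j,\qquad \sqrt{n_j}\,d_j\to\infty.$$

**Indistinguishability.** Give the bits and signs independent uniform priors. Only the RCT covariates carry information about them. Fix all scales other than $j$, and let $P^\circ$ be the law of $n_j$ covariates with scale $j$ deleted. For either value of $\beta_j$, let $\bar P$ be the mixture over the signs at scale $j$. With two independent copies $\xi,\xi'$ of those signs,

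$$1+\chi^2(\bar P,P^\circ)=\mathbb E\Big(1+\frac{a_j^22^{-j}\int\varphi^2}{6L_j}\sum_i\xi_i\xi_i'\Big)^{n_j}\le\exp\Big(\frac{n_j^2a_j^42^{-2j}}{2L_j}\Big)=\exp(2^{-j-1}).$$

The inequality uses $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$.

The two mixtures thus have total variation distance $o(1)$, uniformly in the other scales, while their values of $\tau$ differ by $d_j$. For any estimator, the prior mean of $\Pr(|\widetilde\tau_{n_j}-\tau|\ge d_j/2)$ is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, some fixed member of the family satisfies

$$\limsup_j\ \Pr\big(|\widetilde\tau_{n_j}-\tau|\ge d_j/2\big)\ge\tfrac12.$$

Since $\sqrt{n_j}\,d_j\to\infty$, the theorem follows. ∎
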